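# Characterizing the Resolution of Weighted Atomic Norms via a Phase Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reweighted atomic-norm minimization of Yang and Xie rests on the idea that a weighting function can sharpen the resolution of the atomic norm. This paper determines how much resolution a given weight provides. To every weight in their class we attach an explicit distance between frequencies. Two frequencies are recovered for all amplitudes if their distance exceeds one, and recovery fails for some amplitudes if it is below one. A conservation law follows: a weight can improve resolution by a factor $s$ on at most a fraction $1/s$ of the band. For $K$ frequencies, pairwise distances of order $\ln^2K$ suffice for every weight. In contrast to the unweighted theory, no constant distance suffices, and order $\ln\ln K$ can be necessary.

## 1. Introduction

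Atomic norm minimization (ANM) recovers a sparse line spectrum from $N$ uniform samples without a frequency grid. Candès and Fernandez-Granda [3] proved that a separation of about $4/N$ is sufficient, and the constant was reduced to $2.52$ for large $N$ in [4]. Two frequencies closer than $1/(N-1)$ can defeat the method [5], and larger sets can require more [6]. To go below this limit, Yang and Xie [1, 2] introduced weighted atomic norms that admit a semidefinite formulation. Their reweighted algorithm (RAM) uses the Capon spectrum of one estimate to weight the next problem, and they argue that preferring a region reveals finer detail there. Weights also appear in the recovery of positive sources [7]. Filter banks with tunable poles have been used to focus subspace methods [10] and ANM [11] on a band. For general dictionaries, sufficient separation conditions are known when a correlation kernel has suitable decay and curvature [8, 9]. These conditions do not identify a threshold, and a Capon weight need not satisfy them.

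In this paper we ask what the resolution of a weighted atomic norm is, as a function of its weight. The answer is a distance built from the phases of the all-pass factors of the weight. It gives the exact two-frequency threshold, and it governs any number of frequencies up to a polylogarithmic factor. No smoothness or bound on the dynamic range of the weight is assumed. To our knowledge, results of either kind were previously available only for special weights. The main tool is an addition law for dual certificates, which combines approximate certificates into an exact one without derivative estimates.

## 2. Preliminary Results

### 2.1 Problem Formulation

Let $n=N-1\ge1$, $\mathbb T=\mathbb R/\mathbb Z$ and $a(f)=[1,e^{i2\pi f},\dots,e^{i2\pi nf}]^T$. We write $|f-f'|$ for the wrap-around distance, and put $x=e^{i2\pi f}$ and $x_k=e^{i2\pi f_k}$. A weight is *admissible* if
$$w(f)=\big(a(f)^HWa(f)\big)^{-1/2},$$
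where $W$ is Hermitian and $a(f)^HWa(f)>0$ on $\mathbb T$. The weighted atomic norm [1] of $Y\in\mathbb C^{N\times L}$ is
$$\|Y\|_{\mathcal A^w}=\inf\Big\{\sum_k \frac{\|s_k\|_2}{w(f_k)}:\ Y=\sum_k a(f_k)s_k\Big\}.\tag{1}$$
The sums are finite, with distinct frequencies and row vectors $s_k$, and zero terms are ignored. We call the sum being minimized the *cost* of the decomposition.

Let $S=\{f_1,\dots,f_K\}$. We say that $w$ **resolves** $S$ if, for every $L$, each decomposition supported on $S$ is the unique minimizer of (1) for the signal it generates. We say that $w$ **fails on** $S$ if, already for $L=1$, some decomposition supported on $S$ is not a minimizer.

The data are complete and noiseless throughout. Failure carries over to partial samples, because the cheaper decomposition matches those samples too.

### 2.2 Existing Weighted Methods

An iteration of RAM solves (1) with $W$ proportional to $(T+\epsilon I)^{-1}$, where $T\ge0$ is Toeplitz and $\epsilon>0$. Every admissible weight has this form, by the following standard argument. The function $\operatorname{tr}(WR)-\ln\det R$ attains its minimum over positive definite Toeplitz $R$, since
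$$\operatorname{tr}(WR)\ge N^{-1}\operatorname{tr}(R)\min_f w(f)^{-2}.$$
Differentiating in the direction $a(f)a(f)^H$ gives $a(f)^HR^{-1}a(f)=w(f)^{-2}$. One then takes $\epsilon=\lambda_{\min}(R)$ and $T=R-\epsilon I$.

The G-filter norm of [11] is also of the form (1) after an invertible change of coordinates, with $N$ equal to the filter order. Our results therefore apply to it.

## 3. Measuring Resolution via a Phase Metric

By the Fejér–Riesz theorem, an admissible weight can be written, after an immaterial rescaling, as
$$w(f)=\frac1{|E(x)|},\qquad E(z)=\prod_{j=1}^n(1-\bar\lambda_jz),\qquad|\lambda_j|<1.$$
We call $\lambda_1,\dots,\lambda_n$ the *poles* of $w$. Some of them may be zero. Each pole has an all-pass factor and a Poisson probability measure,
$$b_j(z)=\frac{z-\lambda_j}{1-\bar\lambda_jz},\qquad \omega_j(I)=\int_I\rho_j(f)\,df,\qquad\rho_j(f)=\frac{1-|\lambda_j|^2}{|x-\lambda_j|^2}.$$
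Along an arc $I$ from $f$ to $f'$, the phase of $b_j$ increases by $2\pi\omega_j(I)$. We define the **phase metric**
$$d_w(f,f')=\sum_{j=1}^n\delta_j,\qquad\delta_j=\min\{\omega_j(I),\,1-\omega_j(I)\}.\tag{2}$$
It is a metric because $\delta_j$ is the wrap-around distance between the phases of $b_j$ at the two points, measured in turns. For a constant weight, $d_w(f,f')=(N-1)|f-f'|$.

We have the following results. All proofs are given in the appendices.

**Theorem 1.** *Let $w$ be admissible, $f\ne f'$ and $d=d_w(f,f')$. For every $L$,*
$$\min_{(s,s')\neq0}\ \frac{\|a(f)s+a(f')s'\|_{\mathcal A^w}}{\|s\|_2/w(f)+\|s'\|_2/w(f')}=\sin\Big(\frac\pi2\min\{d,1\}\Big).\tag{3}$$
*Moreover, $w$ resolves $\{f,f'\}$ if $d>1$ and fails on it if $d<1$.*

**Theorem 2.** *Let $\rho_w=\sum_j\rho_j$, and let $\hat\ell_m$ be the Fourier coefficients of $\ln w$.*

1. *We have $d_w(f,f+\Delta)\le\int_f^{f+\Delta}\rho_w$ for $0<\Delta<1$, and*
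$$\rho_w(f)=N-1+2\sum_{m\in\mathbb Z}|m|\,\hat\ell_m\,e^{i2\pi mf}.\tag{4}$$
2. *The weight $w$ fails on $\{f,f+\Delta\}$ for all $f$ outside a set of measure at most $(N-1)\Delta$.*
3. *Fix $\kappa\in(0,1)$ and let $\Delta=\kappa/(N-1)$. There are admissible weights for which the measure of the resolved positions $f$ tends to $\kappa$ as $N\to\infty$.*

Theorem 1 turns the resolution of a weight into a root computation. At $d=1$ the true decomposition is optimal, but we do not assert uniqueness.

The density $\rho_w$ is the group delay of the all-pass filter $\prod_jb_j$, and (4) is the classical cepstral formula for it. The sum in (4) is the outward normal derivative of the harmonic extension of $\ln w$. Hence $\rho_w\ge N-1$ where $w$ is largest, which supports the intuition in [1], and $\rho_w\le N-1$ where $w$ is smallest. The integral of $\rho_w$ is always $N-1$. By Theorem 2, a weight can move resolution between bands but cannot improve it everywhere.

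## 4. Extension to Multiple Frequencies

### 4.1 A Separation Condition for All Weights

**Theorem 3.** *Let $K\ge2$ and $D=\lceil\log_2K\rceil+1$. An admissible weight resolves $S$ whenever*
$$d_w(f_k,f_l)\ge2200\,D^2\qquad\text{for all }k\ne l.$$

In view of [3], one might expect an absolute constant in place of $D^2$. This is false.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $K$, there are an $N$, an admissible weight $w$ and a set $S$ of at most $K$ frequencies such that $d_w(f_k,f_l)\ge c\ln\ln K$ for all $k\ne l$, and yet $w$ fails on $S$.*

The separation needed for all weights is therefore exactly $1$ for two frequencies. For $K$ frequencies it lies between the orders $\ln\ln K$ and $\ln^2K$. We do not determine the exact order, and the constants have not been optimized.

### 4.2 A Condition Independent of the Sparsity

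The weight in Theorem 4 has structure on many nested scales. A similar effect makes separation insufficient for interpolation by bounded analytic functions, where Carleson's packing condition is also needed [16]. A packing condition removes the dependence on $K$ here as well.

**Theorem 5.** *Suppose that there are $h_k\in(0,1)$ such that the points $z_k=(1-h_k)x_k$ satisfy*
$$\max_{|x|=1}\sum_{k}\frac{h_k^2}{|x-z_k|^2}\le1.1,\qquad \min_k\sum_{j=1}^n\big(1-|b_j(z_k)|^2\big)\ge64.\tag{5}$$
*Then $w$ resolves $S$.*

The first condition involves only the frequencies and allows each its own scale $h_k$. For example, it holds with $h_k=0.4\Delta$ if $\Delta$ is the ordinary minimum separation. Indeed, the nearest frequency contributes at most $1$, and the $(m+1)$th nearest contributes at most $0.05/m^2$. For a constant weight, (5) then gives the guarantee of [3] with a crude constant.

## 5. Analytical Examples

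### 5.1 A Single Peak

Let $w(f)=|1-rx|^{-m}$ with $0<r<1$ and $1\le m\le n$. For the pair $\pm\Delta/2$ with $\Delta<1/2$,
$$d_w=(n-m)\Delta+m\min\{\omega,1-\omega\},\qquad\omega=\frac2\pi\arctan\Big(\frac{1+r}{1-r}\tan\frac{\pi\Delta}2\Big).$$
For $n\ge3$, Theorem 1 has three consequences.

- A simple peak ($m=1$) fails whenever $\Delta<1/(2n-2)$, however tall it is.
- A double peak ($m=2$) resolves any prescribed $\Delta$ if $\frac{1-r}{1+r}=\tan\frac{\pi\Delta}2$.
- As $r\to1$ with $\Delta$ fixed, $d_w\to(n-m)\Delta$. A peak that is too narrow is worse than no weight.

### 5.2 Application to Capon Weights

Suppose that an estimate has merged close sources into one atom, so that $T=p\,a(0)a(0)^H$. The resulting Capon weight satisfies
$$w(f)^{-2}\propto N^2-\tau|a(f)^Ha(0)|^2,\qquad\tau=\frac{Np}{Np+\epsilon}.$$
For $\tau\in[0,1]$, the only zero of the right side on the circle is a double zero at $f=0$, which occurs when $\tau=1$. By continuity of roots and compactness, all poles but one stay in a disc of radius $r_N<1$. Hence
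$$d_w(f,f')\le\tfrac12+C_N|f-f'|$$
with $C_N$ independent of $p$ and $\epsilon$. A one-atom Capon weight therefore retains a positive resolution limit, however small $\epsilon$ is made.

## 6. Conclusion

We showed that the resolution of a weighted atomic norm is governed by the phase metric of its poles. The description is exact for two frequencies and holds up to a polylogarithmic factor in general. These results concern a single weighted problem, and do not address convergence of the RAM iteration. Closing the gap between Theorems 3 and 4 remains open.

## Appendix A. Three Lemmas on Certificates

For $J\subset[n]=\{1,\dots,n\}$, put
$$E_J=\prod_{j\in J}(1-\bar\lambda_jz),\qquad B_J=\prod_{j\in J}b_j,\qquad V_J=\{p/E_J:\deg p\le|J|\},$$
and let $V=V_{[n]}$. The spaces $V_J$ increase with $J$, and $V_JV_{J'}\subset V_{J\cup J'}$ when $J$ and $J'$ are disjoint. For a column vector of functions, $\|g\|_\infty=\max_{|x|=1}\|g(x)\|_2$.

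Let $Y=\sum_ka(f_k)s_k$ and $c_k=E(x_k)s_k$. The cost of this decomposition is $\sum_k\|c_k\|_2$, and norm duality gives
$$\|Y\|_{\mathcal A^w}=\max\Big\{\Big|\sum_kc_k\,g(x_k)\Big|:\ g\in V^L,\ \|g\|_\infty\le1\Big\}.\tag{6}$$

Fix $S$. Let $\alpha_J\in[0,\pi/2]$ be the largest angle with the following property: for every $L$ and all unit vectors $\sigma_k\in\mathbb C^L$, some $g\in V_J^L$ satisfies
$$\|g\|_\infty\le1,\qquad g(x_k)=\sigma_k\sin\alpha_J\quad\text{for all }k.$$
The maximum exists by compactness. By (6), a signal supported on $S$ has norm at least $\sin\alpha_{[n]}$ times the cost of its true decomposition.

The first lemma was suggested by the addition of rotation angles in quantum amplitude amplification [15].

**Lemma 1 (addition law).** *If $J\cap J'=\emptyset$, then $\alpha_{J\cup J'}\ge\min\{\pi/2,\ \alpha_J+\alpha_{J'}\}$.*

*Proof.* By monotonicity we may assume that both angles are positive. Take $0<\alpha<\alpha_J$ and $0<\beta<\alpha_{J'}$ with $\alpha+\beta\le\pi/2$, and fix the $\sigma_k$.

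*Step 1: a continuous family of interpolants.* Since $V_J^L$ is finite dimensional, there is $q\in(1,\infty)$ such that
$$\|g\|_\infty\sin\alpha\le\|g\|_{L^q}\sin\alpha_J\qquad\text{for all }g\in V_J^L.$$
For $\phi\in\mathbb R^K$, let $g_\phi\in V_J^L$ have least $L^q$ norm subject to $g_\phi(x_k)=e^{i\phi_k}\sigma_k\sin\alpha$. By strict convexity it is unique and depends continuously on $\phi$. Its $L^q$ norm is at most $\sin\alpha/\sin\alpha_J$, so $\|g_\phi\|_\infty\le1$.

*Step 2: complementary functions.* By Fejér–Riesz, there is a unique $v_\phi\in V_J$ that has no zeros in the open disc and satisfies
$$v_\phi(0)>0,\qquad |v_\phi|^2+\|g_\phi\|_2^2=1\ \text{ on the circle}.$$
Note that $|v_\phi(x_k)|=\cos\alpha>0$. The map $\phi\mapsto v_\phi$ is continuous, because by Hurwitz's theorem every limit point has the same defining properties.

The function $v_\phi$ does not vanish on the segment $[0,x_k]$. Continuing its argument along this segment, from the value $0$ at the origin, defines a real number $\psi_k(\phi)$. The map $\psi:\mathbb R^K\to\mathbb R^K$ is continuous and $2\pi$-periodic in each variable, hence bounded. Define $g'_{\phi'}$, $v'_{\phi'}$ and $\psi'$ in the same way from $J'$ and $\beta$.

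*Step 3: aligning the phases.* By Brouwer's theorem, the bounded continuous map $(\phi,\phi')\mapsto(-\psi'(\phi'),-\psi(\phi))$ has a fixed point. At that point put
$$g=v'_{\phi'}\,g_\phi+v_\phi\,g'_{\phi'}\in V_{J\cup J'}^L.$$
The Cauchy–Schwarz inequality gives $\|g\|_\infty\le1$. The phases cancel at each $x_k$, so
$$g(x_k)=(\cos\beta\sin\alpha+\cos\alpha\sin\beta)\,\sigma_k=\sigma_k\sin(\alpha+\beta).$$
Taking the supremum over $\alpha$ and $\beta$ completes the proof. ∎

**Lemma 2 (uniqueness).** *Suppose that $K\le n$, and that $\alpha_{[n]}=\pi/2$ for every admissible weight whose poles are sufficiently close to those of $w$. Then $w$ resolves $S$.*

*Proof.* Put $\tilde w^{-2}=w^{-2}-t\prod_k|x-x_k|^2$. For small $t>0$ this weight is admissible and its poles are close to those of $w$. Every decomposition supported on $S$ is thus optimal for $\tilde w$, and it has the same cost under both weights. A decomposition using a frequency outside $S$ costs strictly more under $w$ than under $\tilde w$, so it is not optimal for $w$. Finally, the atoms on $S$ are linearly independent. ∎

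The next lemma is a two-point form of Bernstein's inequality for rational functions (see [12]). Its proof combines the classical factorization of lossless systems [13] with the angle argument used to discriminate unitary operations [14].

**Lemma 3.** *Let $d=d_w(f,f')$ and $x'=e^{i2\pi f'}$. There is a real $\Theta$ with $|\Theta|\le\pi d$ such that every $g\in V$ with $\|g\|_\infty\le1$ satisfies*
$$|g(x)-e^{-i\Theta}g(x')|\le2\sin\Big(\frac\pi2\min\{d,1\}\Big).$$
*In particular, $|g(x)-g(x')|\le2\pi d$.*

*Proof.* Multiply each $b_j$ by a unimodular constant so that $b_j(x)=1$. Write $b_j(x')=e^{2i\theta_j}$ with $|\theta_j|=\pi\delta_j$, and put $\Theta=\sum_j\theta_j$. By Fejér–Riesz, $g$ is the first entry of some $u\in V^2$ with $\|u\|_2=1$ on the circle.

We remove one pole at a time. Let $u=p/E_J\in V_J^2$ have unit norm on the circle, let $j\in J$, and put $p^\sharp(z)=z^{|J|}\overline{p(1/\bar z)}$. Then
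$$p^\sharp(z)^Tp(z)=E_J(z)\prod_{m\in J}(z-\lambda_m).$$
Thus $p(\lambda_j)$ is orthogonal to $\overline{p^\sharp(\lambda_j)}$. Let $\Pi$ be the orthogonal projection onto the span of the latter vector. Both $\Pi p$ and $((I-\Pi)p)^\sharp$ vanish at $\lambda_j$. Hence $\Pi p/(z-\lambda_j)$ and $(I-\Pi)p/(1-\bar\lambda_jz)$ are polynomials of degree less than $|J|$. It follows that
$$u=(I-\Pi+b_j\Pi)\,\tilde u,\qquad\tilde u\in V_{J\setminus\{j\}}^2,$$
where $\tilde u$ again has unit norm on the circle.

Now $u(x)=\tilde u(x)$, while
$$e^{-i\theta_j}u(x')=\big(e^{-i\theta_j}(I-\Pi)+e^{i\theta_j}\Pi\big)\tilde u(x').$$
Regarded as a vector in $\mathbb R^4$, this makes the angle $|\theta_j|$ with $\tilde u(x')$. When no poles remain, the function is constant. By the triangle inequality on the sphere, the angle between the original $u(x)$ and $e^{-i\Theta}u(x')$ is at most $\sum_j|\theta_j|=\pi d$. Both inequalities follow. ∎

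## Appendix B. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Consider a single pole. Put $\zeta=b_j(x)$, $\zeta'=b_j(x')$ and
$$g=\sin\frac{\pi\delta_j}2\cdot\frac{(b_j-\zeta')\sigma-(b_j-\zeta)\sigma'}{\zeta-\zeta'}\in V_{\{j\}}^L.$$
We have $|\zeta-\zeta'|=2\sin\pi\delta_j$, and $|b_j-\zeta|+|b_j-\zeta'|\le4\cos(\pi\delta_j/2)$ on the circle. Therefore $\|g\|_\infty\le1$ for all unit vectors $\sigma,\sigma'$, which shows that $\alpha_{\{j\}}\ge\pi\delta_j/2$. Lemma 1 now gives $\alpha_{[n]}\ge\frac\pi2\min\{d,1\}$. This is the lower bound in (3).

For the upper bound, take the coefficients $1$ and $-e^{-i\Theta}$ in (6) and apply Lemma 3. For $L>1$, pad with zero columns. This also proves failure when $d<1$.

If $d>1$, then $n\ge3$, and the inequality $d>1$ persists under small changes of the poles. Lemma 2 applies. ∎

*Proof of Theorem 2.* The inequality in part 1 follows from $\delta_j\le\omega_j(I)$. Formula (4) follows by comparing
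$$\rho_j=1+2\operatorname{Re}\sum_{m\ge1}\bar\lambda_j^mx^m\qquad\text{and}\qquad\ln w=\operatorname{Re}\sum_j\sum_{m\ge1}\frac{\bar\lambda_j^mx^m}m.$$

Integrating part 1 gives $\int_{\mathbb T} d_w(f,f+\Delta)\,df\le n\Delta$. Markov's inequality and Theorem 1 give part 2.

For part 3, fix $0<\beta<\kappa$ and take $\lambda_j=(1-n^{-1/2})e^{i2\pi\beta j/n}$. The corresponding Poisson kernel has maximum and total variation $O(\sqrt n)$. Comparing $\rho_w/n$ with an integral shows that $\rho_w/n\to1/\beta$ uniformly on compact subsets of $(0,\beta)$. An arc of length $\Delta$ has $\omega_j=O(n^{-1/2})$, so equality holds in part 1 for large $n$. Hence $d_w(f,f+\Delta)\to\kappa/\beta>1$ on these subsets. Letting $\beta\to\kappa$ slowly completes the proof. ∎

## Appendix C. Proof of Theorem 3

Let $d_J$ denote the sum (2) restricted to $j\in J$.

**Claim.** *If $d_J(f_k,f_l)\ge272D^2$ for all $k\ne l$, there is $u\in V_J^K$ with $\|u\|_\infty\le1$ and $u(x_k)=\sqrt{3/4}\,e_k$, where $e_k$ is the $k$th coordinate vector.*

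*Step 1: a random mixture of all-pass filters.* Order the frequencies cyclically, and let $I_m$ be the gap from $f_m$ to $f_{m+1}$. Attach independent standard Gaussians $\xi_Q$ to the dyadic blocks $Q$ of $\{1,\dots,2^{D-1}\}$, as in the binary tree mechanism [18]. Each index lies in $D$ blocks. Put
$$X_m=\frac1{16D}\sum_{Q\ni m}\xi_Q,\qquad t_j=\sum_{m=1}^K\omega_j(I_m)X_m.$$
All these variables are centered Gaussians of variance at most $1/(256D)$. The event $\mathcal E=\{\max_{m\le K}|X_m|\le1/4\}$ satisfies $\Pr(\mathcal E^c)\le2Ke^{-8D}\le e^{-7D}$.

For $R\subset J$, put
$$p_R=\mathbb E\Big[1_{\mathcal E}\prod_{j\in R}(\tfrac12+t_j)\prod_{j\in J\setminus R}(\tfrac12-t_j)\Big]\ge0.$$
The vector $F=(\sqrt{p_R}B_R)_{R\subset J}$ has entries in $V_J$, and $\|F\|_2^2=\Pr(\mathcal E)$ on the circle. Let $M=[F(x_1),\dots,F(x_K)]$ and $G=M^HM$.

*Step 2: the off-diagonal entries of $G$.* Fix $k<l$, and abbreviate $\omega_j=\omega_j(I_k\cup\dots\cup I_{l-1})$. Then
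$$G_{kl}=\mathbb E[1_{\mathcal E}\Phi(\xi)],\qquad\Phi(\xi)=\prod_{j\in J}\Big(\tfrac12-t_j+(\tfrac12+t_j)e^{i2\pi\omega_j}\Big).$$
If $t_j$ is replaced by a complex number $t+it'$, the squared modulus of the $j$th factor is
$$1-2t'\sin2\pi\omega_j+(4t^2+4t'^2-1)\sin^2\pi\omega_j.\tag{7}$$
We bound such expressions by $1+y\le e^y$. Let $q=\sum_{j\in J}\sin^2\pi\omega_j$. On $\mathcal E$ we have $|\Phi|\le e^{-3q/8}$, so $|G_{kl}|\le e^{-3D}$ if $q\ge8D$.

Suppose now that $q<8D$, and put $Z=\sum_{j\in J}t_j^2\sin^2\pi\omega_j$. By convexity,
$$\mathbb Ee^{4Z}\le\max_j\mathbb Ee^{4qt_j^2}\le(3/4)^{-1/2}<2.$$
By (7), $\mathbb E|\Phi|^2\le2$. The Cauchy–Schwarz inequality then gives
$$|G_{kl}-\mathbb E\Phi|\le\sqrt2\,e^{-7D/2}\le e^{-3D}.$$

*Step 3: a contour shift.* It remains to bound $\mathbb E\Phi$. The set $\{k,\dots,l-1\}$ is a disjoint union of at most $2D-2$ proper dyadic blocks. Set $\eta_Q=-8$ on these blocks, $\eta_Q=4$ on the full block, and $\eta_Q=0$ otherwise. Then $\|\eta\|_2^2\le128D$, and replacing $\xi$ by $\xi+i\eta$ adds $i(1-2\omega_j)/(4D)$ to $t_j$.

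We also have
$$(1-2\omega_j)\sin2\pi\omega_j+\sin^2\pi\omega_j\ge\delta_j.$$
Indeed, both terms are nonnegative, the first is at least $2\delta_j$ when $\delta_j\le1/4$, and the second is at least $1/2$ otherwise. Since $D\ge2$, formula (7) now yields
$$|\Phi(\xi+i\eta)|\le\exp\Big(2Z-\frac{d_J(f_k,f_l)}{4D}\Big)\le e^{2Z-68D}.$$
As $\Phi$ is a polynomial, shifting the Gaussian integral gives
$$|\mathbb E\Phi(\xi)|=e^{\|\eta\|_2^2/2}\,\big|\mathbb E\big[e^{-i\eta^T\xi}\,\Phi(\xi+i\eta)\big]\big|\le2e^{-4D}\le e^{-3D}.$$

Thus $|G_{kl}|\le2e^{-3D}$ in both cases. By Gershgorin's theorem,
$$\lambda_{\min}(G)\ge1-e^{-7D}-2^De^{-3D}\ge3/4.$$
The function $u=\sqrt{3/4}\,G^{-1}M^HF$ proves the claim.

*Step 4: an exact certificate.* Assume only that all distances are at least $2176D^2$. Assign the poles independently and uniformly to four groups $J_1,\dots,J_4$. For a pair at distance $d$, Chernoff's bound gives $\Pr(d_{J_m}<d/8)\le e^{-d/32}$. By a union bound over pairs and groups, there is a partition for which the claim applies to all four groups.

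Let $u$ and $u'$ be the functions obtained from $J_1$ and $J_2$. Then $g=\sum_k\sigma_ku_ku_k'$ satisfies $\|g\|_\infty\le1$ and $g(x_k)=\frac34\sigma_k$. Hence $\alpha_{J_1\cup J_2}>\pi/4$, and likewise $\alpha_{J_3\cup J_4}>\pi/4$. Lemma 1 gives $\alpha_{[n]}=\pi/2$.

Since $2176<2200$, this conclusion also holds for nearby poles. Finally, $K\le n$, because $\int_{I_m}\rho_w>1$ for every gap and $\int_{\mathbb T}\rho_w=n$. Lemma 2 completes the proof. ∎

## Appendix D. Proof of Theorem 4

*Step 1: construction.* Let $A\ge9$ be odd. Divide $[0,1]$ into $A$ equal cells and remove the middle one, which we call a *hole*. Repeat this in every surviving cell, for $A$ stages in all. There remain $n=(A-1)^A$ cells of length $\ell=A^{-A}$, with midpoints $t_j$. Put
$$\eta=1/400,\qquad h=\eta\ell,\qquad\lambda_j=(1-h)e^{i2\pi t_j}.$$
Let $S$ consist of the midpoints $f_k$ of all holes except the first, and let $\Lambda_k$ be the lengths of these holes. Then $|S|\le A^A$ and
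$$\sum_k\Lambda_k=1-(1-1/A)^A-1/A\ge1/2.$$
We use the elementary bounds
$$\frac h{h^2+40|f-t_j|^2}\le\rho_j(f)\le\frac h{|f-t_j|^2}.\tag{8}$$

*Step 2: separation.* Let $k\ne l$ and $\Lambda_k\le\Lambda_l$. The parent cell of the $k$th hole is centered at $f_k$ and does not contain $f_l$. Consider a point $t_j=f_k+r$ in the right half of this cell. One arc between $f_k$ and $f_l$ contains $[f_k,f_k+r]$, and the other contains $[f_k-r,f_k]$. Since $r\ge h$, the lower bound in (8) gives $\delta_j\ge h/(161r)$.

For $1\le m\le(A-1)/2$, consider the $m$th cell of length $\Lambda_k$ to the right of the hole. It contains at least $\Lambda_k/(4\ell)$ points $t_j$, because $(1-1/A)^A\ge1/4$. Each of them has $r\le1.5\,m\Lambda_k$. Therefore
$$d_w(f_k,f_l)\ge\frac\eta{966}\sum_{m=1}^{(A-1)/2}\frac1m\ge\frac\eta{966}\ln\frac A2.$$
If $A$ is the largest odd integer with $A^A\le K$, this is at least $c\ln\ln K$.

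*Step 3: certificates are nearly constant.* Let $g\in V$ with $\|g\|_\infty\le1$, and put $B=B_{[n]}$. Then $|B(0)|=(1-h)^n\ge1-\eta$. If $g=p/E$, then $B\bar g=p^\sharp/E$ on the circle, so $B\bar g$ has no negative Fourier coefficients. Let $P_-$ be the projection onto the negative coefficients. It follows that
$$B(0)\,P_-\bar g=-P_-\big[(B-B(0))\bar g\big].$$
Since $P_-\bar g=\overline{g-g(0)}$, we obtain
$$\|g-g(0)\|_{L^2}\le\frac{\sqrt{1-|B(0)|^2}}{|B(0)|}\le2\sqrt\eta.\tag{9}$$

Next let $f$ lie in the middle half of the $k$th hole. All surviving cells are at distance at least $\Lambda_k/4$ from $f$. By (8) and the convexity of the inverse squared distance,
$$\rho_w(f)\le2\eta\int_{\Lambda_k/4}^\infty r^{-2}\,dr=\frac{8\eta}{\Lambda_k}.$$
Thus $d_w(f,f_k)\le2\eta$, and Lemma 3 gives $|g(x)-g(x_k)|\le4\pi\eta$.

*Step 4: a signal that is not recovered.* Take $c_k=\Lambda_k$ if $f_k<1/2$ and $c_k=-\Lambda_k$ otherwise. By symmetry, $\sum_kc_k=0$. Averaging over the middle half of each hole and using (9), we find
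$$\Big|\sum_kc_kg(x_k)\Big|\le\sum_k\Lambda_k|g(x_k)-g(0)|\le4\pi\eta+2\|g-g(0)\|_{L^1}\le4\pi\eta+4\sqrt\eta<\frac14.$$
By (6), this signal has norm less than $1/4$, while its true decomposition costs at least $1/2$. ∎

## Appendix E. Proof of Theorem 5

We use the Beck–Fiala theorem [17]: if every column of a real matrix $(a_{kj})$ has $\ell_1$ norm at most $t$, there are signs $\varepsilon_j$ with $|\sum_j\varepsilon_ja_{kj}|\le2t$ for all $k$.

Put $a_{kj}=1-|b_j(z_k)|^2$. The convolution formula for Poisson kernels gives
$$\int\frac{h_k^2}{|x-z_k|^2}\,d\omega_j=\frac{h_k^2}{1-|z_k|^2}\cdot\frac{1-|\lambda_jz_k|^2}{|1-\bar\lambda_jz_k|^2}\ge\frac{a_{kj}}4.$$
By (5), the column sums are at most $4.4$. The row sums are at least $63.5$ for all poles sufficiently close to the given ones. In particular, $K\le n$.

Two rounds of Beck–Fiala split the poles into four groups. Each group $J$ satisfies
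$$\sum_{j\in J}a_{kj}\ge63.5/4-6.6=9.275\qquad\text{for all }k.$$
Hence $|B_J(z_k)|\le e^{-9.275/2}<0.01$. The reproducing kernels
$$u_k(z)=h_k\,\frac{1-\overline{B_J(z_k)}B_J(z)}{1-\bar z_kz}$$
belong to $V_J$. They satisfy $|u_k(x)|\le1.01\,h_k/|x-z_k|$ on the circle, and $|u_k(x_k)|\ge0.99$.

Let $H_k$ be the product of the $k$th kernels from two of the groups. Then $\sum_k|H_k|\le1.13$ on the circle, and $|H_k(x_k)|\ge0.98$. The matrix $(H_l(x_k))_{k,l}$ is therefore diagonally dominant by rows, with margin at least $2(0.98)-1.13=0.83$.

It follows that any unit vectors $\sigma_k$ are interpolated by a function $g=\sum_l\beta_lH_l$ with $\max_l\|\beta_l\|_2\le1/0.83$. This function has $\|g\|_\infty\le1.13/0.83<\sqrt2$. The union of the two groups thus has angle greater than $\pi/4$, and so does the union of the other two. Lemmas 1 and 2 complete the proof. ∎
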